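# Regularized Least-Squares Regression: The Minimax Risk for Every β-mixing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constants, the minimax risk of bounded regression from a β-mixing sequence under a uniform entropy condition with exponent $2\alpha<2$. The mixing coefficients $\beta_k$ may decay at any rate, and regularized least squares attains the risk. The i.i.d. rate $n^{-1/(1+\alpha)}$ can be guaranteed if and only if $\sum_k(\beta_k/k)^{\alpha/(1+\alpha)}<\infty$. For exponential mixing, we remove the cubed logarithm from the bound of Farahmand and Szepesvári and find the optimal dependence on the mixing time and on the confidence level. We also give a model selection procedure that attains the minimax rate in $n$ without knowing the mixing coefficients, the entropy exponent, or the size of the regression function. The main tool is an offset deviation inequality, proved by a dyadic sequence of maximal couplings.

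*Keywords:* Regularized Least Squares, β-mixing, Minimax Risk, Maximal Coupling, Model Selection

## 1. Introduction

This paper asks how much accuracy is lost when a regression function is learned from dependent observations. We measure dependence by β-mixing coefficients and capacity by empirical covering numbers. We impose no conditions on the design distribution, and the noise may be correlated in time.

Farahmand and Szepesvári [1, Theorem 5] studied this problem when $\beta_k\le\bar\beta_0e^{-\bar\beta_1k}$. They proved that, with probability $1-\delta$ and for large $n$, the regularized least-squares estimate has error of order at most

$$[J^2(m)]^{\frac{\alpha}{1+\alpha}}\,n^{-\frac1{1+\alpha}}\left[\frac{\log(n\vee c/\delta)}{\bar\beta_1}\right]^3. \tag{1}$$

Here $m$ is the regression function, $J$ is the regularizer, and $2\alpha$ is the entropy exponent. They left three questions open: the optimal dependence on the mixing rate, the weakest dependence condition that preserves the i.i.d. rate, and rate-optimal model selection.

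Much of the later literature replaces $n$ by an effective sample size, in the spirit of the blocking method of Yu [2]. Examples are Hang and Steinwart [3], Hang et al. [4], and Barrera and Gobet [5]. Blocking costs a logarithm under exponential mixing and a power of $n$ under polynomial mixing. Results that avoid this cost use more structure. Baraud et al. [6] work with linear sieves. Ziemann and Tu [7] assume martingale noise and hypercontractivity, and Ziemann et al. [8] assume that an Orlicz norm is controlled by the $L^2$ norm on the class. Sun and Lin [9] treat kernel ridge regression under additional restrictions on regularity and capacity. Deb and Mukherjee [10] exhibit a trade-off between dependence and bracketing entropy, but their $L^2$-localized bounds also use ρ-mixing, as do those of Brock and Nagler [11]. We know of no earlier characterization of the minimax risk for a general sequence of β-mixing coefficients.

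To state the results, let $Z_i=(X_i,Y_i)\in\mathcal X\times[-L,L]$, $1\le i\le n$, have a common law $P$. Let $\mu$ be the law of $X_i$, let $m(x)=\mathbb E[Y_i\mid X_i=x]$, and write $\mathcal L(m,f)=\int(f-m)^2d\mu$. With $T_L$ denoting truncation to $[-L,L]$, the estimate of [1] is

$$\tilde m_n\in\operatorname*{argmin}_{f\in\mathcal F}\Big\{\frac1n\sum_{i=1}^n(f(X_i)-Y_i)^2+\lambda J^2(f)\Big\},\qquad \hat m_n=T_L\tilde m_n. \tag{2}$$

Put $\beta_0=1$ and define

$$\theta=\frac{\alpha}{1+\alpha},\qquad S_q=\sum_{k=0}^{q-1}\Big(\frac{\beta_k}{k+1}\Big)^{\theta},\qquad \rho(s)=\inf_{q\in\mathbb N_0}\big\{\beta_q+s^{1-\theta}S_q\big\}. \tag{3}$$

Suppose that $J(m)\le R$, where $R\ge L$, and let $s=(R/L)^{2\alpha}/n$. We prove the following.

- The estimate (2) has expected error $O(L^2\rho(s))$, and no estimator can guarantee better under the entropy condition. This holds for every $n$ and every mixing rate, with constants depending only on $\alpha$ (Theorems 8 and 10).
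- If $\beta_k\le e^{1-k/\tau}$, then with probability $1-\delta$ the error is of order at most
$$L^2\Big[(\tau s)^{\frac1{1+\alpha}}+\frac\tau n\log\Big(e+\frac n\tau\Big)\log\frac2\delta\Big].$$
Both terms are necessary when $\log 8\le\log(1/\delta)\le\sqrt{n/\tau}$.
- For each fixed $R$, a procedure that uses none of $\alpha$, $R$ and $(\beta_k)$ attains the same expected rate in $n$ (Theorem 12).

The closest work in method is that of Rio [12; 13, Chapter 8]. He combined Goldstein's maximal coupling [14] with symmetrization to prove a uniform central limit theorem under uniform entropy and summable coefficients. Fast rates need a localized bound. We obtain one by coupling at every dyadic scale and dividing the quadratic offset among the scales, differently at each point of the sample space. The weights used for this are related to those in Viennet's variance inequality [15]. Offset symmetrization is taken from Liang et al. [16], and multiscale decoupling appears in Merlevède et al. [17]. Processes that repeat their values are a known source of lower bounds [18, 19], and ours is a version of Matheron's dead leaves model (see [20]).

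## 2. Definitions

Throughout, $0<\alpha<1$. The letters $C$ and $c$ denote positive constants that depend only on $\alpha$ and may change from line to line. All random elements take values in Polish spaces, and the probability space is enlarged when necessary. For a finite measure $\nu$, we write $\nu g=\int g\,d\nu$ and denote its mass by $|\nu|$. The empirical measure is $P_n$.

### 2.1. Mixing Processes

Let $\beta(U,V)\in[0,1]$ be the total variation distance between the law of $(U,V)$ and the product of its marginals.

**Definition 1 (Envelope).** *An envelope is a nonincreasing sequence $\beta=(\beta_k)_{k\ge0}$ in $[0,1]$ with $\beta_0=1$. A finite or infinite sequence $(Z_i)$ has envelope $\beta$ if $\beta\big((Z_i)_{i\le t},(Z_i)_{i\ge t+k}\big)\le\beta_k$ for all $t$ and all $k\ge1$.*

The function $\rho$ in (3) is nondecreasing. For $t\ge1$ and $r\in\mathbb N$ it satisfies

$$1\wedge s^{1-\theta}\le\rho(s)\le1,\qquad \rho(ts)\le t\rho(s),\qquad \frac1r\sum_{k=1}^r\beta_k\le\rho(1/r). \tag{4}$$

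The first two statements are immediate. For the third, bound the average by $\beta_q+r^{-1}\sum_{0\le k<q\wedge r}\beta_k$, and use $\beta_k/r\le r^{\theta-1}(\beta_k/(k+1))^\theta$ for $k<r$.

**Example 1 (Exponential mixing).** Let $\beta_k=1\wedge e^{1-k/\tau}$ with $\tau\ge1$. The assumption of [1] gives this envelope with $\tau=1\vee[(1\vee\log\bar\beta_0)/\bar\beta_1]$. We have

$$S_\infty\le C\tau^{1-\theta},\qquad 1\wedge(\tau s)^{1-\theta}\le\rho(s)\le C(\tau s)^{1-\theta}. \tag{5}$$

The upper bounds follow by comparison with an integral. For the lower bound, note that $\beta_q=1$ when $q\le\tau$, and $S_q\ge\tau^{1-\theta}$ when $q>\tau$.

**Example 2 (Polynomial mixing).** If $\beta_k=(k+1)^{-b}$ with $b>0$, then $S_q=\sum_{k=1}^qk^{-(1+b)\theta}$. For $s\le1/2$, the infimum in (3) is attained up to constants at $q\asymp s^{-1/(1+b)}$. Thus, with constants depending on $\alpha$ and $b$,

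$$\rho(s)\asymp\begin{cases}s^{1/(1+\alpha)},&b>1/\alpha,\\ s^{1/(1+\alpha)}\log(1/s),&b=1/\alpha,\\ s^{b/(1+b)},&b<1/\alpha.\end{cases} \tag{6}$$

By comparison, the blocking bound $\inf_{q\ge1}\{\beta_q+(qs)^{1-\theta}\}$ has the larger order $s^{b/(1+b+\alpha b)}$ for every $b$.

### 2.2. Couplings

**Lemma 1 (Goldstein [14]; see [13, Theorem 5.1]).** *Let $U$ and $V=(V_1,\dots,V_r)$ be random elements. There is a function $V^*$ of $(U,V)$ and an independent uniform variable such that $V^*$ has the law of $V$, is independent of $U$, and satisfies*
$$\mathbb P\{V_{j:r}\ne V^*_{j:r}\}=\beta(U,V_{j:r}),\qquad 1\le j\le r.$$

The case $r=1$ is Berbee's lemma. We also use its iterated form [5, Lemma 2.10]: for any $U_1,\dots,U_r$ there are independent $U_1^*,\dots,U_r^*$ with the same respective laws and $\mathbb P\{U_t\ne U_t^*\}=\beta(U_{1:t-1},U_t)$.

A *$k$-block* is a nonempty set of the form $\{a2^k+1,\dots,(a+1)2^k\}\cap\{1,\dots,n\}$ with $a\in\mathbb N_0$. A $(k+1)$-block $B$ consists of a left $k$-block $B^-$ and a right part $B^+$, which is a $k$-block or is empty. Write $Z(B)=(Z_i)_{i\in B}$.

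**Lemma 2 (Dyadic Coupling).** *Let $Z=Z_{1:n}$ have envelope $\beta$, and let $M=\lceil\log_2n\rceil$. There are sequences $Z^0,\dots,Z^M=Z$ with the following properties.*

*(a) As $B$ ranges over the $k$-blocks, the vectors $Z^k(B)$ are independent and have the laws of $Z(B)$.*

*(b) For $k<M$, as $B$ ranges over the $(k+1)$-blocks, the pairs $(Z^k(B),Z^{k+1}(B))$ are independent.*

*(c) In each such block, $Z^k$ and $Z^{k+1}$ agree on $B^-$. Number the positions of $B^+$ from 1. Let $D_B$ be the last position at which the two sequences differ, or 0 if there is none. Then $\mathbb P\{D_B\ge j\}\le\beta_j$.*

*Proof.* Proceed downwards from $Z^M$. Given $Z^{k+1}$, apply Lemma 1 to $U=Z^{k+1}(B^-)$ and $V=Z^{k+1}(B^+)$ in each $(k+1)$-block, using a fresh uniform variable each time. Set $Z^k(B)=(U,V^*)$. The three properties follow from Lemma 1 and from (a) at level $k+1$. □

### 2.3. Function Spaces

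Let $\mathcal N_2(u,\mathcal G,z_{1:N})$ be the covering number of $\mathcal G$ at radius $u$ for the seminorm $(N^{-1}\sum_ig^2(z_i))^{1/2}$. The empty class has covering number 1. As in [1], classes are assumed permissible, so that suprema cause no measurability problems. Empirical minimizers are assumed to exist and to be measurable.

**Definition 2 (Regular family).** *An indexed family $\mathcal G$ of functions $\mathcal Z\to[-1,1]$, with a penalty $J:\mathcal G\to[0,\infty)$, is $\alpha$-regular if*
$$\log\mathcal N_2\big(u,\{g:J(g)\le R\},z_{1:N}\big)\le(R/u)^{2\alpha}$$
*for all $u,R>0$, all $N$, and all $z_{1:N}$.*

## 3. Offset Deviation Inequality

For an $\alpha$-regular family, we bound the random variable

$$\Delta(\varepsilon,\Lambda)=\sup_{g\in\mathcal G}\Big\{\sum_{i=1}^n\big(Pg-g(Z_i)\big)-\varepsilon nPg^2-\Lambda J^2(g)\Big\}.$$

We first need two lemmas about independent variables. Their bounds have no additive constant, which allows us to sum them over many scales.

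**Lemma 3 (Offset Rademacher Average).** *Let $V$ be a family of vectors in $\mathbb R^d$ with a penalty $J\ge0$. Suppose that, for all $u,R>0$, the Euclidean metric entropy of $\{J\le R\}$ at radius $u$ is at most $(AR/u)^{2\alpha}$, where $A>0$. If $\sigma$ is a vector of independent uniform signs and $\kappa,\Lambda>0$, then*
$$\mathbb E\sup_{v\in V}\big\{\langle\sigma,v\rangle-\kappa\|v\|^2-\Lambda J^2(v)\big\}\le C\Gamma,\qquad \Gamma=\kappa^{\alpha-1}(A^2/\Lambda)^\alpha.$$

*Proof.* Put $\Phi(v)=\kappa\|v\|^2+\Lambda J^2(v)$, $t_0=\Gamma+\inf\Phi$, and $t_i=2^it_0$. Choose $v_0$ with $\Phi(v_0)\le t_0$, and let $G_i=\sup_{\Phi(v)\le t_i}\langle\sigma,v-v_0\rangle$. Dudley's inequality (Lemma 13 in the appendix) gives

$$(\mathbb EG_i^4)^{1/4}\le C\int_0^{2\sqrt{t_i/\kappa}}(A^2t_i/\Lambda)^{\alpha/2}u^{-\alpha}\,du\le C\sqrt{t_i\Gamma}.$$

If $i$ is the first index with $\Phi(v)\le t_i$, then $\Phi(v)\ge t_i/2-\Gamma$. Also, $\mathbb E\langle\sigma,v_0\rangle=0$, and $(y-a)_+\le y^4/a^3$ for $a>0$. The expectation in the statement is therefore at most

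$$\Gamma+\sum_{i\ge0}\mathbb E(G_i-t_i/2)_+\le\Gamma+C\sum_{i\ge0}\Gamma^2/t_i\le C\Gamma.\qquad\square$$

**Lemma 4 (Independent Cells).** *Let $(W_i,\xi_i)\in\mathcal Z\times\{0,1\}$ be finitely many random pairs, partitioned into independent cells of at most $a$ pairs each. Put $\hat\nu=\sum_i\xi_i\delta_{W_i}$ and $\nu=\mathbb E\hat\nu$. If $\mathcal G$ is $\alpha$-regular, $0<\kappa\le1$ and $\Lambda>0$, then for either sign,*
$$\mathbb E\sup_{g\in\mathcal G}\big\{\pm(\nu-\hat\nu)g-\kappa\nu g^2-\Lambda J^2(g)\big\}\le Ca\kappa^{\alpha-1}(|\nu|/\Lambda)^\alpha.$$

*Proof.* Since $-\mathcal G$ is also $\alpha$-regular, it suffices to treat the plus sign. With $\psi_g=g-\kappa g^2/2$,

$$(\nu-\hat\nu)g-\kappa\nu g^2=(\nu-\hat\nu)\psi_g-\tfrac\kappa2(\nu+\hat\nu)g^2.$$

By Jensen's inequality, replacing $\nu$ on the right by an independent copy $\hat\nu'$ of $\hat\nu$ can only increase the expected supremum. Exchanging the two copies of a cell preserves both their joint law and the sum $\hat\nu+\hat\nu'$. Let $\hat\nu_e$ be the contribution of cell $e$. Symmetrization then bounds the expectation by

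$$2\,\mathbb E\sup_g\Big\{\sum_e\sigma_e\hat\nu_e\psi_g-\tfrac\kappa2\hat\nu g^2-\tfrac\Lambda2J^2(g)\Big\}.$$

Condition on the pairs, and put $N=|\hat\nu|$ and $v_g=(\hat\nu_e\psi_g)_e$. If $N=0$, the supremum is nonpositive. Otherwise, note that $y\mapsto y-\kappa y^2/2$ is 2-Lipschitz on $[-1,1]$ and vanishes at 0. The Cauchy–Schwarz inequality within each cell gives

$$\|v_g\|^2\le4a\hat\nu g^2,\qquad \|v_g-v_{g'}\|^2\le4a\hat\nu(g-g')^2.$$

Apply Lemma 3 with $A=2\sqrt{aN}$ and with $(\kappa/(8a),\Lambda/2)$ in place of $(\kappa,\Lambda)$. The conditional expectation is at most $Ca\kappa^{\alpha-1}(N/\Lambda)^\alpha$. Finally, $\mathbb EN^\alpha\le|\nu|^\alpha$. □

**Theorem 5 (Offset Deviation Inequality).** *Let $Z_{1:n}$ have common marginal $P$ and envelope $\beta$, and let $\mathcal G$ be $\alpha$-regular. For $0<\varepsilon\le1$, $\Lambda>0$ and $q\in\mathbb N_0$,*
$$\mathbb E\,\Delta(\varepsilon,\Lambda)\le2n\beta_q+C\varepsilon^{\alpha-1}S_q^{1+\alpha}(n/\Lambda)^\alpha.$$

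*Proof.* The argument has four parts:

- Remove the dependence at lags of $q$ or more. [Step 1]
- Write the empirical process as an i.i.d. process plus corrections. [Step 2]
- Divide the offset among the corrections. [Step 3]
- Divide the penalty among them and apply Lemma 4. [Step 4]

**Step 1.** The case $q=0$ is trivial. For $q\ge1$, it is enough to prove

$$\mathbb E\,\Delta(\varepsilon,\Lambda)\le C\varepsilon^{\alpha-1}S_\infty^{1+\alpha}(n/\Lambda)^\alpha \tag{7}$$

for envelopes with finitely many nonzero terms.

To see this, cut the sample into consecutive intervals of length $q$, the last possibly shorter. Treat the odd and even intervals separately, giving each group half of the penalty and its proportional share of the offset. Berbee's lemma makes the intervals of a group independent while changing each with probability at most $\beta_q$. Over both groups, the expected cost is at most $2n\beta_q$. A concatenation of these independent intervals has common marginal $P$ and envelope $\beta_k\mathbf 1\{k<q\}$. For that envelope, the sum $S_\infty$ equals the original $S_q$.

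**Step 2.** Take $Z^0,\dots,Z^M$ from Lemma 2, so that $Z^0$ is i.i.d., and put $\xi_i^k=\mathbf 1\{Z_i^k\ne Z_i^{k+1}\}$. For $0\le j\le k<M$, let $I_{kj}$ be the set of indices that occupy one of the positions $2^j,\dots,2^{j+1}-1$ in the right part of a $(k+1)$-block. Telescoping gives

$$\sum_i\big(Pg-g(Z_i)\big)=\sum_i\big(Pg-g(Z_i^0)\big)+\sum_{j\le k<M}\ \sum_{i\in I_{kj}}\xi_i^k\big(g(Z_i^k)-g(Z_i^{k+1})\big). \tag{8}$$

For fixed $(k,j)$, the summands form independent cells of size at most $2^j$, by Lemma 2(b).

The variables $Z_i^k$ and $Z_i^{k+1}$ have the same law and agree when $\xi_i^k=0$. Hence

$$\nu_{kj}:=\mathbb E\sum_{i\in I_{kj}}\xi_i^k\delta_{Z_i^k}=\mathbb E\sum_{i\in I_{kj}}\xi_i^k\delta_{Z_i^{k+1}}.$$

At most $n2^{-k}$ of the right parts are nonempty, so $|I_{kj}|\le n2^{j-k}$. Together with Lemma 2(c), this gives

$$\nu_{kj}\le n2^{j-k}P,\qquad |\nu_{kj}|\le n2^{j-k}\beta_{2^j}. \tag{9}$$

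**Step 3.** By (9), the measure $\sum_{k\ge j}\nu_{kj}$ has a density $2nh_j$ with respect to $P$, where $0\le h_j\le1$ and $Ph_j\le\beta_{2^j}$. Take $h_j=0$ for $j\ge M$. Define

$$\ell(z)=\min\Big\{l\ge0:\sum_{j>l}h_j(z)\le1\Big\},\qquad \gamma_l=\sum_{j\ge l}\beta_{2^j}.$$

If $\ell(z)=l\ge1$, then $\sum_{j\ge l}h_j(z)>1$. Markov's inequality therefore gives $P\{\ell=l\}\le\gamma_l$ for $l\ge1$.

For each $j$, the sets $A_{jl}=\{z:j\vee\ell(z)=l\}$ with $j\le l<M$ partition $\mathcal Z$. Let $\nu_{kjl}$ be the restriction of $\nu_{kj}$ to $A_{jl}$. We claim that

$$|\nu_{kjl}|\le n2^{j-k}\gamma_l,\qquad \sum_{k,j,l}2^{j-l}\nu_{kjl}\le6nP. \tag{10}$$

When $l=j$, the first inequality follows from the mass bound in (9). When $l>j$, it follows from $\nu_{kj}\le n2^{j-k}P$ and $P\{\ell=l\}\le\gamma_l$. For the second inequality, the density of the left side is

$$2n\Big(\sum_{j\le\ell(z)}2^{j-\ell(z)}h_j(z)+\sum_{j>\ell(z)}h_j(z)\Big)\le2n(2+1).$$

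Let $\hat\nu_{kjl}$ and $\check\nu_{kjl}$ be the restrictions to $A_{jl}$ of $\sum_{i\in I_{kj}}\xi_i^k\delta_{Z_i^k}$ and $\sum_{i\in I_{kj}}\xi_i^k\delta_{Z_i^{k+1}}$. Both have mean $\nu_{kjl}$. The correction in (8) equals

$$\sum_{k,j,l}\big[(\hat\nu_{kjl}-\nu_{kjl})g+(\nu_{kjl}-\check\nu_{kjl})g\big].$$

Give each of these two terms the offset $(\varepsilon/13)2^{j-l}\nu_{kjl}g^2$, and give the i.i.d. term the offset $(\varepsilon/13)nPg^2$. By (10), the offsets sum to at most $\varepsilon nPg^2$.

**Step 4.** Give the i.i.d. term weight $w=1$, and give each of the two terms indexed by $(k,j,l)$ the weight

$$w=2^{l(1-\theta)}\big(2^{j-k}\,2^{j-l}\,\gamma_l\big)^\theta.$$

Terms of weight zero vanish almost surely and are discarded. Let $W$ be the total weight, and give a term of weight $w$ the penalty $(\Lambda w/W)J^2(g)$.

Apply Lemma 4 with $a=2^j$ and $\kappa=\varepsilon2^{j-l}/13$, or with $a=1$ and $\kappa=\varepsilon/13$ for the i.i.d. term. By (10), a term of weight $w$ contributes at most

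$$C\varepsilon^{\alpha-1}w^{1+\alpha}\Big(\frac{nW}{\Lambda w}\Big)^\alpha=C\varepsilon^{\alpha-1}\,wW^\alpha(n/\Lambda)^\alpha.$$

Summing gives $\mathbb E\Delta(\varepsilon,\Lambda)\le C\varepsilon^{\alpha-1}W^{1+\alpha}(n/\Lambda)^\alpha$.

It remains to bound $W$. The sums over $k\ge j$ and $j\le l$ are geometric, and $\gamma_l^\theta\le\sum_{i\ge l}\beta_{2^i}^\theta$. Thus

$$W\le1+C\sum_{l\ge0}2^{l(1-\theta)}\gamma_l^\theta\le1+C\sum_{i\ge0}2^{i(1-\theta)}\beta_{2^i}^\theta\le CS_\infty.$$

The last inequality uses $S_\infty\ge1$ and the monotonicity of $\beta_k$ on $2^{i-1}<k\le2^i$. This proves (7). □

**Corollary 6.** *If, in addition, $J\le R$ on $\mathcal G$ for some $R>0$, then*
$$\mathbb E\sup_{g\in\mathcal G}\big\{(P-P_n)g-\varepsilon Pg^2\big\}\le C\rho\big(R^{2\alpha}/(\varepsilon n)\big).$$

*Proof.* The left side is at most $(\mathbb E\Delta(\varepsilon,\Lambda)+\Lambda R^2)/n$. For $q\ge1$, choose $\Lambda$ so that $\Lambda R^2/n=S_q(R^{2\alpha}/(\varepsilon n))^{1-\theta}$, and use $\varepsilon^{\alpha-1}\le1/\varepsilon$. For $q=0$, use the trivial bound 2. Then take the infimum over $q$. □

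The following tail bound is proved in the appendix.

**Proposition 7.** *In the setting of Theorem 5, suppose that $\beta_k=1\wedge e^{1-k/\tau}$ with $\tau\ge1$. For $0<\delta<1$, with probability at least $1-\delta$,*
$$\Delta(1/8,\Lambda)\le C\tau\big[(n/\Lambda)^\alpha+\log(e+n/\tau)\log(2/\delta)\big].$$

## 4. Analysis of the Regularized Estimate

Let $J:\mathcal F\to[0,\infty)$ and $\mathcal B_R=\{f\in\mathcal F:J(f)\le R\}$.

**Assumption A1 (Mixing).** The observations have a common marginal law and envelope $\beta$.

**Assumption A2 (Capacity).** For all $u,R>0$, all $N$, and all $x_{1:N}$, we have $\log\mathcal N_2(u,T_L\mathcal B_R,x_{1:N})\le(R/u)^{2\alpha}$.

**Assumption A3 (Boundedness).** Almost surely, $|Y_i|\le L$.

*Remark 1.* Assumption A2 concerns only truncated functions. The multiplicative constant in the capacity assumption of [1] is absorbed by rescaling $J$. An entropy bound $((R+R_0)/u)^{2\alpha}$ is covered by replacing $J^2$ with $2(J^2+R_0^2)$, which only rescales $\lambda$ in (2). We leave aside the endpoint $\alpha=0$ allowed in [1], which forces $\mathcal F$ to be finite.

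*Remark 2.* Assumption A1 does not require stationarity. Realizability is needed only where we assume $m\in\mathcal B_R$.

**Theorem 8.** *Let A1–A3 hold, and define $\hat m_n$ by (2).*

*(a) For every $n\ge1$, $\lambda>0$ and $q\in\mathbb N_0$,*
$$\mathbb E\,\mathcal L(m,\hat m_n)\le2\inf_{f\in\mathcal F}\big\{\mathcal L(m,f)+\lambda J^2(f)\big\}+16L^2\beta_q+\frac{CL^2S_q^{1+\alpha}}{n\lambda^\alpha}.$$

*(b) Suppose that $m\in\mathcal B_R$ for some $R>0$. Put $s=(R/L)^{2\alpha}/n$ and $\lambda=(L/R)^2\rho(s)$. Then*
$$\mathbb E\,\mathcal L(m,\hat m_n)\le CL^2\rho(s).$$

*(c) In (b), let $\beta_k=1\wedge e^{1-k/\tau}$ with $\tau\ge1$. For every $0<\delta<1$, with probability at least $1-\delta$,*
$$\mathcal L(m,\hat m_n)\le CL^2\Big[(\tau s)^{\frac1{1+\alpha}}+\frac\tau n\log\Big(e+\frac n\tau\Big)\log\frac2\delta\Big].$$

Part (c) replaces the cubed factor in (1) by $\tau^{1/(1+\alpha)}$. Logarithms remain only in an additive term, and no minimum sample size is required.

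*Proof.* Dividing the responses, the functions and $J$ by $L$ reduces the statement to $L=1$. Choose a version of $m$ with values in $[-1,1]$, and on $\mathcal X\times[-1,1]$ define

$$g_f(x,y)=\tfrac14\big[(T_1f(x)-y)^2-(m(x)-y)^2\big].$$

Then $|g_f|\le1$ and $|g_f-g_{f'}|\le|T_1f-T_1f'|$. With the penalty $J(g_f)=J(f)$, this family is therefore $\alpha$-regular. Moreover,

$$\mathcal L(m,T_1f)=4Pg_f,\qquad Pg_f^2\le4Pg_f. \tag{11}$$

Write $\Delta=\Delta(1/8,n\lambda/4)$. Its definition and (11) give

$$\tfrac12Pg_{\tilde m_n}\le P_ng_{\tilde m_n}+\tfrac\lambda4J^2(\tilde m_n)+\Delta/n.$$

Truncation does not increase the empirical loss. Since $\tilde m_n$ is a minimizer, every $f\in\mathcal F$ satisfies

$$\mathcal L(m,\hat m_n)\le2P_n\big[(f-y)^2-(m-y)^2\big]+2\lambda J^2(f)+8\Delta/n. \tag{12}$$

Taking expectations and using Theorem 5 proves (a).

For (b), take $f=m$ and choose $q$ with $\beta_q+s^{1-\theta}S_q\le2\rho(s)$. Then $\lambda R^2=\rho(s)$, and

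$$\frac{S_q^{1+\alpha}}{n\lambda^\alpha}=\frac{(s^{1-\theta}S_q)^{1+\alpha}}{\rho(s)^\alpha}\le4\rho(s).$$

Part (c) is trivial if $\tau s\ge1$, because the loss is at most 4. Otherwise, use (12) with $f=m$ and apply Proposition 7. By (5), both $\lambda R^2=\rho(s)$ and $\tau/(n\lambda^\alpha)=\tau s\,\rho(s)^{-\alpha}$ are at most $C(\tau s)^{1-\theta}$. □

## 5. Minimax Lower Bounds

One function space serves for all sample sizes and all envelopes. Let $\mathcal X=\mathbb N$ and

$$J(f)=a_\alpha\sup_{x\in\mathbb N}x^{1/(2\alpha)}|f(x)|,\qquad a_\alpha=\Big(1+\frac1{2\alpha}\Big)^{1/(2\alpha)},\qquad \mathcal F=\{f:J(f)<\infty\}. \tag{13}$$

To check A2, put $d=(R/(a_\alpha u))^{2\alpha}$ and cover each coordinate by intervals of radius $u$. One interval suffices for $x\ge d$, and $2(d/x)^{1/(2\alpha)}$ intervals suffice for $x<d$. The entropy of $\mathcal B_R$ in the supremum norm is thus at most

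$$\sum_{x<d}\Big(\log2+\frac1{2\alpha}\log\frac dx\Big)\le d\Big(1+\frac1{2\alpha}\Big)=(R/u)^{2\alpha}.$$

Given an envelope, define $Q_i=\#\{k\ge0:\beta_k\ge2^{-i}\}\in\mathbb N\cup\{\infty\}$ for $i\ge0$. This sequence is nondecreasing, and $k<Q_i$ exactly when $\beta_k\ge2^{-i}$.

Fix finitely many *types* $i\in\mathbb N_0$, integers $1\le q_i\le Q_i$, probability laws $P^{(i)}$, and a default value $z_0$. Independently for each type $i$ and each $r\in\mathbb Z$, place a *leaf* on $\{r,\dots,r+q_i-1\}$ with probability $\pi_i=2^{-i}/(8q_i)$. Give it an independent mark with law $P^{(i)}$. Among the leaves covering $t$, take those of largest type, and let $Z_t$ be the mark of the one that starts last. If no leaf covers $t$, let $Z_t=z_0$.

**Lemma 9 (Leaf Process).** *This process is stationary and has envelope $\beta$. Its marginal law is $\sum_ip_iP^{(i)}+(1-\sum_ip_i)\delta_{z_0}$, where the weights $p_i\ge2^{-i}/16$ do not depend on the laws of the marks.*

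*Proof.* Stationarity is clear. Some leaf of type $i$ covers $t$ with probability at least $1-\exp(-2^{-i}/8)$. Independently, no leaf of larger type covers $t$ with probability at least $7/8$. The product is at least $2^{-i}/16$.

Now resample all placements and marks with starting point $r\le t$. The resulting future from time $t+k$ has the original law and is independent of the original past up to $t$. It differs from the original future only if an old or resampled leaf with $r\le t$ reaches $t+k$. The probability of this is at most

$$2\sum_i\pi_i(q_i-k)_+\le\frac14\sum_{i:\,2^{-i}\le\beta_k}2^{-i}\le\beta_k.$$

This bounds the total variation distance in Definition 1. □

Let $\mathcal P(\beta,R)$ be the set of laws of stationary processes with envelope $\beta$, $|Y_i|\le L$, and $m\in\mathcal B_R$, for the space (13).

**Theorem 10.** *Let $n\ge1$, $R\ge L$ and $s=(R/L)^{2\alpha}/n$, and let $\hat m$ be any estimator.*

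*(a) For every envelope $\beta$, there is a law in $\mathcal P(\beta,R)$ under which*
$$\mathbb P\big\{\mathcal L(m,\hat m)\ge cL^2\rho(s)\big\}\ge1/8.$$

*(b) Let $\beta_k=1\wedge e^{1-k/\tau}$ with $\tau\ge1$. Let $0<\delta\le1/8$ and $\omega=\log(1/\delta)$. There is a law in $\mathcal P(\beta,R)$ under which, with probability at least $\delta$,*
$$\mathcal L(m,\hat m)\ge cL^2\min\Big\{1,\ (\tau s)^{\frac1{1+\alpha}}+\frac{\tau\omega}n\log\Big(e+\frac n{\tau\omega}\Big)\Big\}.$$

*Proof.* By scaling, take $L=1$. Note that $s\ge1/n$.

**Step 1 (The scales).** Let $I$ be the first $i\ge0$ with $s2^iQ_i\ge1$. For $0\le i\le I$, put

$$q_i=Q_i\wedge n,\qquad t_i=1\wedge(s2^iq_i),\qquad \Sigma=\sum_{i=0}^I2^{-i}t_i^{1-\theta}.$$

Then $t_I=1$. For $i<I$ we have $q_i=Q_i$ and $t_i=s2^iQ_i$. In particular, $t_{i+1}\ge2t_i$ whenever $i+1<I$.

We claim that $\rho(s)\le C\Sigma$. If $I=0$, this follows from $\Sigma=1$. Otherwise take $q=Q_{I-1}$, so that $\beta_q<2^{1-I}\le2\Sigma$. Group the indices $k<q$ according to the first $i$ with $\beta_k\ge2^{-i}$. In group $i$ we have $i<I$, $k<Q_i$ and $\beta_k\le2^{1-i}$. Hence

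$$s^{1-\theta}S_q\le C\sum_{i<I}2^{-i\theta}(sQ_i)^{1-\theta}=C\sum_{i<I}2^{-i}t_i^{1-\theta}\le C\Sigma,$$

which proves the claim.

**Step 2 (The hypotheses).** Put $N_i=\lceil R^{2\alpha}t_i^{-\theta}\rceil$ and $u_i=c_0t_i^{(1-\theta)/2}$, where $0<c_0\le1/2$. Starting at 1, place consecutive disjoint intervals $E_I,E_{I-1},\dots,E_0$ in $\mathbb N$ with $|E_i|=N_i$. Since $R\ge1$ and the $t_i$ grow geometrically,

$$\max E_i\le CR^{2\alpha}t_i^{-\theta}.$$

For a sign vector $\sigma$, let $m_\sigma(x)=\sigma_xu_i$ on $E_i$, and let $m_\sigma=0$ elsewhere. The identity $\theta/\alpha=1-\theta$ gives $J(m_\sigma)\le Cc_0R$. Choose $c_0$, depending only on $\alpha$, so that this is at most $R$.

Use the leaf process with types $0,\dots,I$. Under $P^{(i)}$, let $X$ be uniform on $E_i$, and let $Y\in\{-1,1\}$ have conditional mean $m_\sigma(X)$. Take $z_0=(x_0,0)$ with $x_0\notin\bigcup_iE_i$. By Lemma 9, the resulting law belongs to $\mathcal P(\beta,R)$. Its regression function is $m_\sigma$, and $\mu(\{x\})=p_i/N_i$ for $x\in E_i$.

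**Step 3 (Assouad's argument).** The sample is determined by at most $n+q_i\le2n$ potential leaves of each type $i$. For $u\le1/2$, the Kullback–Leibler divergence between signs of means $u$ and $-u$ is $u\log\frac{1+u}{1-u}\le4u^2$. Changing one sign in $E_i$ therefore changes the law of the sample by a divergence of at most

$$2n\,\frac{\pi_i}{N_i}\,4u_i^2\le\frac{c_0^2t_i}{s2^iq_i}\le\frac14.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Under the uniform prior on $\sigma$, any estimate of a given sign is thus wrong with probability at least $1/4$.

With the convention $\operatorname{sign}0=1$, define

$$H=\sum_i\sum_{x\in E_i}\frac{p_iu_i^2}{N_i}\mathbf 1\{\operatorname{sign}\hat m(x)\ne\sigma_x\},\qquad \bar H=\sum_ip_iu_i^2.$$

We have $H\le\mathcal L(m_\sigma,\hat m)$, $H\le\bar H$ and $\mathbb EH\ge\bar H/4$. It follows that $\mathbb P\{H\ge\bar H/8\}\ge1/8$ on average over $\sigma$, and hence for some $\sigma$. Since $\bar H\ge c\Sigma\ge c\rho(s)$, this proves (a).

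**Step 4 (The confidence term).** Put $y=n/(\tau\omega)$. In view of (a) and (5), it remains to force a loss of $c\min\{1,\log(e+y)/y\}$ with probability $\delta$.

Let $i$ be the first nonnegative integer with $2^i(1+i\log2)\ge y$. If $i\ge1$, then $y\le4^i$ and $2^{-i}>(1+(i-1)\log2)/(2y)$. In all cases, therefore,

$$2^{-i}\ge c\min\{1,\log(e+y)/y\}.$$

Use leaves of this type only, with $q_i=Q_i\ge\tau(1+i\log2)$. Their marks have $X=1$ and $Y\in\{-1,1\}$ with mean $u$ or $-u$, where $u=1/(2a_\alpha)$. The default value is $(2,0)$. Both laws belong to $\mathcal P(\beta,R)$.

Under either law, no leaf meets $\{1,\dots,n\}$ with probability at least

$$e^{-2\pi_i(n+q_i)}\ge e^{-(\omega+1)/4}\ge2\delta.$$

On that event the sample is the same under both laws. For one of them, the estimator consequently has the wrong sign at $x=1$ with probability at least $\delta$. Its loss is then at least $u^22^{-i}/16$. □

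**Corollary 11.** *For every envelope, every $n$, and every $R\ge L$,*
$$cL^2\rho(s)\le\inf_{\hat m}\sup_{\mathcal P(\beta,R)}\mathbb E\,\mathcal L(m,\hat m)\le CL^2\rho(s).$$
*For fixed $R$ and $L$, this risk is $O(n^{-1/(1+\alpha)})$ if and only if*
$$\sum_{k\ge1}(\beta_k/k)^{\alpha/(1+\alpha)}<\infty. \tag{14}$$

*Proof.* The bounds follow from Theorems 8(b) and 10(a). Condition (14) is equivalent to $S_\infty<\infty$. If it holds, then $\beta_q\to0$, and so $\rho(s)\le S_\infty s^{1-\theta}$. If it fails, every $\beta_q$ is positive. The inequality $\rho(s)\ge\beta_q\wedge s^{1-\theta}S_q$, valid for every $q$, then shows that $\rho(s)/s^{1-\theta}\to\infty$ as $s\to0$. □

In particular, summability of the coefficients does not guarantee the i.i.d. rate. By (6), the rate fails for $\beta_k=(k+1)^{-b}$ with $1<b\le1/\alpha$.

## 6. Model Selection

The choice of $\lambda$ in Theorem 8 requires knowledge of $\alpha$, $R$ and $\beta$. The usual analysis of hold-out selection pays for the logarithm of the number of candidates, which under slow mixing enters the leading term. We avoid this cost by comparing two candidates at a time, from the largest radius down to the smallest, on fresh validation intervals of increasing length. Once the candidate with the correct radius has entered, the number of remaining comparisons does not depend on $n$.

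Let $n\ge4$ and $K=\lfloor\sqrt n/2\rfloor$.

1. Use the first $\lceil n/2\rceil$ observations for training. For $0\le j\le K$, let $f_j$ be the truncation of a least-squares fit over $\mathcal B_{2^jL}$. If that ball is empty, let $f_j=0$.
2. After the training sample, place consecutive intervals $V_{K-1},\dots,V_0$, in that order, with lengths $n_j=\lfloor n/(4(j+1)^2)\rfloor\ge1$. They fit because $\sum_jn_j\le\pi^2n/24<n/2$.
3. Put $\bar f_K=f_K$. For $j=K-1,\dots,0$, let $\bar f_j$ be whichever of $f_j$ and $\bar f_{j+1}$ has the smaller squared error on $V_j$, choosing $f_j$ in a tie. Output $\bar f_0$.

**Theorem 12.** *Under A1–A3, if $m\in\mathcal B_R$ with $R\ge L$, then*
$$\mathbb E\,\mathcal L(m,\bar f_0)\le CL^2\Big[\rho\Big(\frac{(R/L)^{2\alpha}}n\Big)+\log^5\Big(\frac{2R}L\Big)\,\rho\Big(\frac1n\Big)\Big].$$

Since $\rho$ is nondecreasing, this bound exceeds the minimax risk of Corollary 11 by a factor that depends on neither $n$ nor the envelope.

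*Proof.* Take $L=1$, $s=R^{2\alpha}/n$ and $j_*=\lceil\log_2R\rceil$. If $j_*>K$, then $s\ge2^{2\alpha K}/n\ge c$. The claim then follows from (4), because the loss is at most 4.

Suppose that $j_*\le K$. Since $m\in\mathcal B_{2^{j_*}}$, the training average of $g_{f_{j_*}}$ is nonpositive. Corollary 6 with $\varepsilon=1/8$, together with (4) and (11), gives

$$\mathbb E\,Pg_{f_{j_*}}\le C\rho(s). \tag{15}$$

Consider comparison $j$. Let $\hat P_j$ be the empirical measure of $V_j$, let $\varepsilon_j=(j+2)^{-2}$, and put

$$\Delta_j=\max_{f\in\{f_j,\bar f_{j+1}\}}\Big\{|(P-\hat P_j)g_f|-\frac{\varepsilon_j}4Pg_f^2\Big\}.$$

Both candidates are functions of the observations that precede $V_j$. By Lemma 1, we may replace $Z(V_j)$ by a copy independent of those observations. This changes $\mathbb E\Delta_j$ by at most $2n_j^{-1}\sum_{k=1}^{n_j}\beta_k\le2\rho(1/n_j)$.

Condition on the preceding observations. The four functions $\pm g_f$ form an $\alpha$-regular family with the constant penalty $(\log4)^{1/(2\alpha)}$, because one ball covers them when $u\ge1$ and four balls always do. Corollary 6, (4), and $n_j\ge n/(8(j+1)^2)$ yield

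$$\mathbb E\Delta_j\le C\rho\big(1/(\varepsilon_jn_j)\big)\le C(j+2)^4\rho(1/n).$$

The selection rule and (11) imply

$$(1-\varepsilon_j)Pg_{\bar f_j}\le(1+\varepsilon_j)\min\big\{Pg_{f_j},\,Pg_{\bar f_{j+1}}\big\}+2\Delta_j.$$

At $j=j_*$, use the first term of the minimum. If $j_*=K$, use $\bar f_K=f_K$ instead. At each $j<j_*$, use the second term. The product $\prod_{j\ge0}(1+\varepsilon_j)/(1-\varepsilon_j)$ is finite, so taking expectations and iterating gives

$$\mathbb E\,Pg_{\bar f_0}\le C\,\mathbb E\,Pg_{f_{j_*}}+C(j_*+2)^5\rho(1/n).$$

Combining this with (15) and (11) completes the proof. □

## 7. Conclusions

Under the capacity assumption of [1] with $0<\alpha<1$, the effect of β-mixing on the worst-case risk is described by the function $\rho$ in (3). Within the class of β-mixing conditions, this answers the three questions of [1]. The optimal dependence on the mixing time is $\tau^{1/(1+\alpha)}$. Condition (14) is necessary and sufficient for the i.i.d. rate. The optimal rate in $n$ can be reached without knowing the mixing coefficients.

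The lower bounds are proved for the space (13), so they show that A2 alone permits no improvement. Particular spaces, such as a given RKHS, may allow smaller risks. We have not determined whether the term $\log^5(2R/L)\rho(1/n)$ in Theorem 12 can be removed. For exponential mixing, our upper and lower confidence terms can also differ by a logarithm when $\log(1/\delta)$ is close to $n/\tau$.

## Appendix A

We prove Proposition 7 and then state the two standard inequalities used in the paper.

*Proof of Proposition 7.* Put $\eta=\log(e+n/\tau)$, $q=\lceil4\tau\eta\rceil$ and $\omega=\log(6/\delta)$. Cut the sample into intervals of length $q$, and separate the odd intervals from the even ones as in Step 1 of Theorem 5. It suffices to bound the contribution of each nonempty group outside an event of probability $3e^{-\omega}$.

Fix a group with $r$ intervals and total length $n'$. Then $r\le n/q+1\le e^\eta$. Regard each interval as one random element. The resulting sequence has envelope $(e^{-3\eta j})_{j\ge0}$, since $e^{1-jq/\tau}\le e^{-3\eta j}$ for $j\ge1$.

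Apply Lemma 2 to this sequence. There are $M=\lceil\log_2r\rceil\le3\eta$ levels. At level $k$, at most $D^{(k)}=\sum_BD_B$ intervals are changed. The variables $D_B$ at one level are independent, and

$$\mathbb Ee^{\eta D_B}\le1+\sum_{j\ge1}e^{-2\eta j}\le1+e^{-\eta}.$$

Hence $\mathbb Ee^{\eta D^{(k)}}\le e$. Put $D=\sum_kD^{(k)}$. If $M=0$, then $D=0$. Otherwise, convexity gives

$$\mathbb Ee^{D/3}\le\mathbb Ee^{\eta D/M}\le\frac1M\sum_k\mathbb Ee^{\eta D^{(k)}}\le e.$$

Thus $D\le3(1+\omega)\le6\omega$ with probability at least $1-e^{-\omega}$. On this event, replacing the intervals by independent ones changes the supremum by at most $12q\omega$.

Let $Z^*_{1:n'}$ be the concatenation of the independent intervals. It has marginal $P$ and envelope $\beta$. Define

$$G(g)=\sum_{i=1}^{n'}\big(Pg-g(Z_i^*)\big),\qquad \Phi(g)=\frac{n'}8Pg^2+\frac\Lambda2J^2(g).$$

Letting the lag in Theorem 5 tend to infinity and using (5), we obtain

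$$\mathbb E\sup_g\{G(g)-\Phi(g)/8\}\le\Gamma:=C\tau(n/\Lambda)^\alpha.$$

Suppose that $t\ge8\Gamma$ and that $\{\Phi\le t\}$ is nonempty. Then $G_t=\sup_{\Phi(g)\le t}G(g)$ has expectation at most $t/4$. On this set, $G(g)$ is a sum of independent centered terms bounded by $2q$, with total variance at most $qn'Pg^2\le8qt$. Lemma 14 gives

$$\mathbb P\{G_t\ge t/2\}\le e^{-t/(320q)}.$$

Take $t_i=2^i(8\Gamma+320q\omega)$. Outside an event of probability at most $\sum_{i\ge0}e^{-2^i\omega}\le2e^{-\omega}$, we have $G_{t_i}\le t_i/2$ for all $i$. For each $g$, choosing the first $i$ with $\Phi(g)\le t_i$ then gives $G(g)-\Phi(g)\le t_0$.

The group therefore contributes at most $8\Gamma+332q\omega$. Since $q\le5\tau\eta$, the proposition follows. □

**Lemma 13 (Dudley's inequality; see [21, Corollary 2.2.5]).** *There is a universal constant $C$ such that, for every bounded $V\subset\mathbb R^d$ and a vector $\sigma$ of independent uniform signs,*
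$$\Big(\mathbb E\sup_{v,v'\in V}|\langle\sigma,v-v'\rangle|^4\Big)^{1/4}\le C\int_0^{\operatorname{diam}V}\sqrt{\log\mathcal N(u/2,V,\|\cdot\|)}\,du.$$

**Lemma 14 (Klein and Rio [22, Theorem 1.1]).** *Let $U_1,\dots,U_r$ be independent, and let $G=\sup_\phi\sum_i\phi_i(U_i)$ over a permissible family with $\mathbb E\phi_i(U_i)=0$, $|\phi_i|\le b$ and $\sum_i\mathbb E\phi_i^2(U_i)\le v$. Then, for $y>0$,*
$$\mathbb P\{G\ge\mathbb EG+y\}\le\exp\Big(-\frac{y^2}{2v+4b\,\mathbb EG+3by}\Big).$$
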